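# What Exact Distributed Pareto Optimization Must Disclose When Messages Are Observed

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies how far agents can optimize jointly without disclosing their objective functions. There are $N$ agents with independent private data. Their objectives on $\mathbf R^n$ have continuous positive definite Hessians, and the linear terms have densities. An observer with unlimited computing power sees all messages. Protocols may be randomized, transmit real numbers and run forever. If the agents reach the exact minimizer of a prescribed weighted sum, then almost surely the observer learns every gradient at that point, and the Hessians there of all but at most $n(n+1)/2$ agents. The tuples of Hessians that remain possible form a set of dimension at most $n(n+1)/2$, and this dimension is attained. If any Pareto optimal point is acceptable, a threshold appears. For $N\le n$, either the outcome is one agent's own minimizer or the messages disclose exact second-order information. For $N>n$, finitely many bits almost surely suffice to reach an exact Pareto optimum with nearly the prescribed weights, provided that the weighted sum has a minimizer.**

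***Index Terms*— Distributed multi-agent optimization, Pareto optimality, privacy, impossibility results. AMS subject classification: 90C25, 90C29.**

## I. Introduction

A principal reason for optimizing over a network is that each agent wishes to keep its objective function private. In consensus-based methods [2], only decision variables are exchanged. Masubuchi, Wada, Fujisaki and Dabbene [1] list non-disclosure among the merits of their protocol for unbalanced networks. That protocol reaches the Pareto optimum whose weights form the left eigenvector of the weight matrix. Other protocols for such networks minimize the unweighted sum [3], [4]. Although the functions are never transmitted, they may be inferable from the messages. It is therefore natural to ask what every protocol must disclose, and whether settling for a Pareto optimum helps.

Reconstruction of subgradients has been analyzed for particular protocols in [5], [6]. Differential privacy in its usual form costs accuracy [7], [8], because the optimum itself depends on the data. Exact convergence can be retained for a restricted notion of neighboring objectives [9]. Unobserved links also permit positive results [10], [11]. On finite domains, the functions that two parties can compute privately are characterized in [12], and conflicts between privacy and Pareto optimality appear in [13], [14]. Lower bounds on the number of real messages are known for finite protocols with smooth or algebraic rules [15], [16]. To our knowledge, none of these results decides whether an arbitrary convergent protocol can hide curvature, which is not determined by the optimum and the gradients there.

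This paper answers that question for independent private data, smooth convex objectives with positive definite Hessians and continuously distributed linear terms, and an observer of all messages. With prescribed weights, the whole network can hide at most as many curvature parameters as one Hessian contains, however large $N$ is. Quadratic objectives are thus disclosed completely, up to additive constants, for all but at most $n(n+1)/2$ agents. With free weights and $N\le n$, every Pareto optimal outcome other than an agent's own minimizer discloses second-order information. With free weights and $N>n$, finitely many bits suffice.

Two ingredients are classical. Public communication preserves the independence of private data [12], [17], and the disclosure of gradients follows directly from this. We also use a tail-squaring argument of the kind found in the study of independent linear forms and Gaussian measures [18], [19]. The new ingredients are a determinant identity obeyed by every exact protocol and a tangency lemma that allows data-dependent weights.

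Section II describes the model and Section III states the results. Sections IV and V contain the proofs. Examples are given in Section VI and conclusions in Section VII.

**Notation.** Let $\mathbf S^n_{++}$ be the set of positive definite $n\times n$ matrices, and put $d=n(n+1)/2$. Let $\mathbf P^N$ be the set of positive vectors in $\mathbf R^N$ whose entries sum to one. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The dimension of a set is its Hausdorff dimension. All spaces are standard Borel and all rules are Borel measurable. We abbreviate "almost surely" to a.s.

## II. Problem formulation

### A. Agents and optimization problems

Let $\mathcal A=\{1,\dots,N\}$ with $N\ge2$. Agent $i$ has a random *type* $\theta^i=(\psi^i,c^i)$, which contains everything it knows privately, including its random seed. Its objective is
$$f^i(x)=\varphi^i(x)-\langle c^i,x\rangle,\qquad x\in\mathbf R^n,$$
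where $\varphi^i$ is determined by $\psi^i$.

*Assumption 1:* The types $\theta^1,\dots,\theta^N$ are independent.

*Assumption 2:* Each $\varphi^i$ is of class $C^2$ with everywhere positive definite Hessian. Given $\psi^i$, the vector $c^i$ has a density $q^i(\psi^i,\cdot)$.

The law $\kappa^i$ of $\psi^i$ is arbitrary, and $c^i$ may be an arbitrarily small perturbation. Both assumptions are in force throughout. We impose no constraints, so the negative results also apply to constrained protocols run on unconstrained instances.

*Problem 1:* For a prescribed $\pi\in\mathbf P^N$, find the minimizer $x_\pi$ of $\sum_i\pi^if^i$.

*Problem 2:* Find any Pareto optimal point of $f^1,\dots,f^N$.

By strict convexity, $x$ is Pareto optimal for a group $\mathcal S\subset\mathcal A$ exactly when $0\in\operatorname{conv}\{\nabla f^i(x):i\in\mathcal S\}$. Call $x$ a *compromise of $\mathcal S$* if it is Pareto optimal for $\mathcal S$ and for no proper subgroup. Every Pareto optimal point is a compromise of some group.

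At a compromise, the gradients satisfy a linear relation with positive coefficients. This relation is unique up to scale, since a second one could be used to make a coefficient vanish while keeping the others nonnegative. Hence any $|\mathcal S|-1$ of the gradients form a basis of their span.

### B. Protocols and the observer

A *protocol* generates messages $m_1,m_2,\dots$ with a fixed order of speakers. Each message is an infinite string of bits, so it can carry exact real vectors. The message $m_t$ is a function of the speaker's type and of $M_{t-1}=(m_1,\dots,m_{t-1})$. The *transcript* is $M=M_\infty$.

Each agent computes an output from its type and $M$, for example a limit of iterates. The outputs are required to agree a.s., and their common value $\hat x$ is the *outcome*.

A protocol over a directed or time-varying graph is a special case, in which each speaker uses only part of the past. Private step sizes, added noise and quantization are all allowed.

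The observer knows the protocol, the law of the types and $M$. Its knowledge is the conditional law of the types given $M$, called the *posterior*. The following fact is standard.

*Lemma 1:* Under any product law, the types are conditionally independent given $M_t$, for $0\le t\le\infty$. The same holds given $M_{t-1}$ and finitely many bits of $m_t$.

*Proof:* Given the past, a message or a part of it is a function of one type. Conditioning a product law on a function of one factor changes only that factor. This proves the finite cases by induction. For bounded $g^i$, the identity $\mathbb E[\prod_i g^i(\theta^i)\mid M_t]=\prod_i\mathbb E[g^i(\theta^i)\mid M_t]$ passes to $t=\infty$ by martingale convergence. ∎

Given $M$, the outputs are independent and equal, hence constant. Thus $\hat x$ is a.s. a function of $M$, even if it is never transmitted. Define
$$p^i=\nabla f^i(\hat x),\qquad A^i=\nabla^2f^i(\hat x).$$
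Let $K^i$ be the support in $\mathbf S^n_{++}$ of the posterior law of $A^i$. By Lemma 1, the tuple $A=(A^1,\dots,A^N)$ has posterior support $K=K^1\times\dots\times K^N$.

## III. Main results

### A. Prescribed weights

Write $H(A)=\sum_i\pi^iA^i$.

**Theorem 1:** Fix $\pi\in\mathbf P^N$ and any protocol. Let $B$ be an event determined by $M$ on which $\hat x=x_\pi$ a.s. Then the following hold a.s. on $B$.

(i) The transcript determines every gradient $p^i$.

(ii) For all $A,\tilde A\in K$, with $H=H(A)$ and $D^i=\pi^i(\tilde A^i-A^i)$,
$$\frac{\det\big(H+\sum_iD^i\big)}{\det H}=\prod_{i\in\mathcal A}\frac{\det(H+D^i)}{\det H}.\tag{1}$$

(iii) At most $d$ of the sets $K^i$ contain more than one point.

(iv) The map $A\mapsto H(A)$ is injective on $K$, and $\dim K\le d$.

The proof is given in Section IV. For a protocol that solves Problem 1, $B$ is the whole space. Other choices of $B$ cover protocols that choose their weights from a countable set and announce them.

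A quadratic function is determined, up to a constant, by its gradient and Hessian at one point. This gives the following consequence.

**Corollary 1:** Let $f^i(x)=\frac12x^\top A^ix-\langle c^i,x\rangle$. Under any protocol that solves Problem 1 a.s., the transcript a.s. determines the objectives of at least $N-d$ agents. The posterior of all $N(d+n)$ coefficients is carried by a set of dimension at most $d$.

Neither the dimension $d$ nor the order of the derivatives can be improved.

**Proposition 1:** (i) If the objectives are quadratic and each $(A^i,c^i)$ has a positive density on $\mathbf S^n_{++}\times\mathbf R^n$, some protocol solves Problem 1 with $\dim K=d$ a.s.

(ii) Fix $0<\alpha\le\beta$, and consider objectives with Lipschitz Hessians satisfying $\alpha I\preceq\nabla^2f^i\preceq\beta I$. Some protocol solves Problem 1 a.s. for every such profile of objectives and has the following property. If two profiles have the same gradients and Hessians at $x_\pi$, their transcript laws are mutually absolutely continuous.

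### B. Free weights

In Problem 2 the weights may depend on the data in any way and need never be announced.

**Theorem 2:** Fix any protocol and a group $\mathcal S$ with $2\le|\mathcal S|\le n$. Let $E_{\mathcal S}$ be the event that $\hat x$ is a compromise of $\mathcal S$, and let $V=\operatorname{span}\{p^i:i\in\mathcal S\}$. Then the following hold a.s. on $E_{\mathcal S}$.

(i) $V$ belongs to a countable list of subspaces determined by $M$. If $\mathbb P(E_{\mathcal S})=1$, then $M$ determines $V$.

(ii) There are an agent $j\in\mathcal S$, a vector $w\neq0$ and a matrix $T$, all functions of $(M,V)$, such that
$$A^iw-Tp^i\in V\qquad\text{for all } i\in\mathcal S\setminus\{j\}.\tag{2}$$

Put $m=n-|\mathcal S|+1$. The inclusion $p^i\in V$ consists of $m$ exact linear equations on the gradient. Since $w\ne0$, (2) adds $m$ independent equations that involve the Hessian. They are not implied by optimality.

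**Corollary 2:** Let $N\le n$. Under any protocol, a.s. on the event that $\hat x$ is Pareto optimal, either $\hat x$ minimizes one agent's own objective or (2) is disclosed for some group, in the sense of Theorem 2.

For $N=2$, both agents know $V$, and $p^i/\|p^i\|=-p^j/\|p^j\|$. So unless one agent dictates the outcome, agent $j$ learns exactly the derivative of $\nabla f^i/\|\nabla f^i\|$ at $\hat x$ in the direction $w$.

The condition $N\le n$ is sharp. For $\pi\in\mathbf P^N$ and $\varepsilon>0$, let $O$ be the set of tuples $(p^1,\dots,p^N)$ that span $\mathbf R^n$ and satisfy $\sum_i\rho^ip^i=0$ for some $\rho\in\mathbf P^N$ with $\|\rho-\pi\|<\varepsilon$. Let $y_1,y_2,\dots$ enumerate $\mathbf Q^n$.

*Protocol 1:* For $k=1,2,\dots$:

1. Each agent broadcasts $\nabla f^i(y_k)$, rounded down to the grid $2^{-k}\mathbf Z^n$.
2. If every tuple with these roundings belongs to $O$, the agents stop and output $y_k$.

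On a strongly connected graph, the broadcasts can be relayed.

**Theorem 3:** Let $N>n$, and suppose that $x_\pi$ exists a.s. Then Protocol 1 a.s. stops after finitely many bits. Its outcome exactly minimizes $\sum_i\rho^if^i$ for some $\rho\in\mathbf P^N$ with $\|\rho-\pi\|<\varepsilon$, and is a compromise of $\mathcal A$ if $N=n+1$. The posterior is a.s. absolutely continuous with respect to the prior.

Theorems 2 and 3 are proved in Section V.

*Remark 1:* Theorem 1 also applies to curious agents on a network with private links. Suppose that removing a coalition splits the network into groups with no links between them. Regard each group, and the coalition, as one agent whose objective is the weighted average of its members' objectives. Let the coalition first publish its type. The resulting transcript is known to the coalition, so Theorem 1 applies to the group objectives.

*Remark 2:* If side payments $s^i$ with $\sum_is^i=0$ are allowed and the costs are $f^i(x)+s^i$, every Pareto optimum minimizes $\sum_if^i$. Theorem 1 then applies to every protocol that reaches a Pareto optimum a.s.

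## IV. Proof of Theorem 1

The idea is to compute the posterior in two ways. Lemma 1 says that it is a product law. Conditioning first on the optimum and the gradients shows that it is a product law multiplied by $\det H$. Hence $\det H$ must factorize. We may assume $\mathbb P(B)>0$.

### A. Disclosure of the gradients

Given a transcript in $B$, the vectors $p^i$ are independent and satisfy $\sum_i\pi^ip^i=0$. Each $p^i$ is thus a function of variables independent of it, so it is constant. This proves (i).

### B. The determinant identity

Let $\Omega_\pi$ be the event that $x_\pi$ exists. In this subsection $p^i$ and $A^i$ are evaluated at $x_\pi$, which agrees with the earlier definition on $B$. On $\Omega_\pi$, the vector $z=(x_\pi,p^1,\dots,p^N)$ belongs to the $Nn$-dimensional space
$$Z=\Big\{(x,p^1,\dots,p^N):\sum_i\pi^ip^i=0\Big\}.$$

*Lemma 2:* On $\Omega_\pi$, the joint law of $z$ and $\psi=(\psi^1,\dots,\psi^N)$ is a constant multiple of
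$$\det\Big(\sum_i\pi^i\nabla^2\varphi^i(x)\Big)\prod_i\Big[q^i\big(\psi^i,\nabla\varphi^i(x)-p^i\big)\,\kappa^i(d\psi^i)\Big]\,dz.\tag{3}$$

*Proof:* Fix $\psi$, and map $z\in Z$ to $c=(c^i)$ by $c^i=\nabla\varphi^i(x)-p^i$. Then
$$\sum_i\pi^ic^i=\sum_i\pi^i\nabla\varphi^i(x).$$
By strict convexity the map is injective. Its image is the set of $c$ for which $x_\pi$ exists.

Use the coordinates $(x,p^1,\dots,p^{N-1})$ for $z$ and $(\sum_i\pi^ic^i,c^1,\dots,c^{N-1})$ for $c$. The Jacobian matrix is block triangular, with diagonal blocks $\sum_i\pi^i\nabla^2\varphi^i(x),-I,\dots,-I$. The change of variables formula gives (3). ∎

Define $W=\det A^1/\det H(A)$ on $\Omega_\pi$, and $W=0$ elsewhere. Since $H(A)\succeq\pi^1A^1$, the variable $W$ is bounded. Let $\mathbb Q$ be the probability law whose density with respect to $\mathbb P$ is proportional to $W$.

Under $\mathbb Q$, the determinant in (3) is replaced by $\det\nabla^2\varphi^1(x)$, which involves only agent 1. Therefore the $\psi^i$ are conditionally independent given $z$. So are the types $\theta^i=(\psi^i,\nabla\varphi^i(x)-p^i)$.

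Apply Lemma 1 to each conditional law $\mathbb Q(\cdot\mid z)$. It shows that under $\mathbb Q$ the types are conditionally independent given $(z,M)$. On $B$, the laws $\mathbb P$ and $\mathbb Q$ are equivalent, and $z$ is a function of $M$ by (i). Consequently, for almost every transcript in $B$, both $\mathbb P(\cdot\mid M)$ and $\mathbb Q(\cdot\mid M)$ are product laws.

Let $\mu$ and $\mu'$ be the laws of $A$ under these two posteriors. By Bayes' rule, $d\mu'/d\mu$ is proportional to $\det A^1/\det H(A)$. The density of one product law with respect to another is the product of the marginal densities. Hence there are functions $\gamma^i$ with
$$\log\det H(A)=\sum_i\gamma^i(A^i)\qquad\text{for $\mu$-almost every }A.\tag{4}$$

Draw $A$ and $\tilde A$ independently from $\mu$. Any tuple formed by taking a fixed set of entries from $\tilde A$ and the rest from $A$ also has law $\mu$. Thus (4) gives (1) for $\mu\otimes\mu$-almost every pair. By continuity, (1) holds on the support $K\times K$. This proves (ii).

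### C. Size of the hidden set

Take $A,\tilde A\in K$, and put $\ell^i=\log\det(H+D^i)-\log\det H$. Since $K$ is a product set, (1) gives
$$\log\det\Big(H+\sum_{i\in\mathcal I}D^i\Big)=\log\det H+\sum_{i\in\mathcal I}\ell^i\qquad\text{for all }\mathcal I\subset\mathcal A.\tag{5}$$

We claim that the nonzero $D^i$ are linearly independent. Suppose that $\sum_iu^iD^i=0$ is a nontrivial relation among them. After changing its sign if necessary, $\sum_iu^i\ell^i\ge0$. Put $X=H+\sum_{u^i<0}D^i$.

Apply strict concavity of $\log\det$ at $X$, together with (5). If $u^i>0$, comparison with $X+D^i$ gives $\ell^i<\operatorname{tr}(X^{-1}D^i)$. If $u^i<0$, comparison with $X-D^i$ gives $\ell^i>\operatorname{tr}(X^{-1}D^i)$. Therefore
$$\sum_iu^i\ell^i<\operatorname{tr}\Big(X^{-1}\sum_iu^iD^i\Big)=0,$$
a contradiction. Now choose $\tilde A^i\neq A^i$ for every $i$ with $|K^i|>1$. The symmetric matrices have dimension $d$, so (iii) follows.

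For (iv), define
$$\Phi_H(D)=\operatorname{tr}(H^{-1}D)-\log\det(H+D)+\log\det H.$$
Identity (1) reads $\Phi_H(\sum_iD^i)=\sum_i\Phi_H(D^i)$. If $H$ and $H+D$ lie between $\alpha I$ and $\beta I$, Taylor's formula gives
$$\frac{\|D\|_F^2}{2\beta^2}\le\Phi_H(D)\le\frac{\|D\|_F^2}{2\alpha^2}.$$
So if all the matrices in $A$ and $\tilde A$ lie between $\alpha I$ and $\beta I$, then
$$\sum_i(\pi^i)^2\|\tilde A^i-A^i\|_F^2\le\frac{\beta^2}{\alpha^2}\,\|H(\tilde A)-H(A)\|_F^2 .$$
This proves injectivity. It also shows that $K$ is a countable union of Lipschitz images of subsets of $\mathbf R^d$, so $\dim K\le d$. ∎

### D. Proof of Proposition 1

(i) Agents $2,\dots,N$ publish their coefficients, and agent 1 announces $x_\pi$. By (3), the posterior density of $A^1$ is positive on $\mathbf S^n_{++}$. Hence $\dim K=d$.

(ii) We use geometrically decaying noise, an idea also used in [7]. Choose $s$ with $1-\alpha/\beta<s<1$, and set $x_0=0$. At step $k$, agent $i$ broadcasts $g^i_k=\nabla f^i(x_k)+s^k\xi^i_k$, where the $\xi_k^i$ are independent standard Gaussian vectors. All agents then put
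$$x_{k+1}=x_k-\beta^{-1}\sum_i\pi^ig^i_k .$$
The noiseless step contracts by the factor $1-\alpha/\beta$. Minkowski's inequality therefore gives $\mathbb E\|x_k-x_\pi\|^4=O(s^{4k})$, and $x_k\to x_\pi$ a.s.

Let $(\tilde f^i)$ have the same gradients and Hessians at $x_\pi$. Then $\|\nabla f^i(x)-\nabla\tilde f^i(x)\|\le L\|x-x_\pi\|^2$ for some $L$. By the chain rule, the relative entropy between the transcript laws is
$$\sum_{k,i}\frac{\mathbb E\|\nabla f^i(x_k)-\nabla\tilde f^i(x_k)\|^2}{2s^{2k}}=\sum_kO(s^{2k})<\infty.$$
The same holds with the profiles exchanged, so the laws are mutually absolutely continuous. ∎

## V. Proofs of Theorems 2 and 3

With free weights the outcome is selected by the protocol, so Lemma 2 is unavailable. We instead magnify the posterior just before the outcome becomes known.

Two standard facts are used. If uniformly bounded variables $X_k$ converge a.s. to $X$ and $\mathcal F_k\uparrow\mathcal F_\infty$, then $\mathbb E[X_k\mid\mathcal F_k]\to\mathbb E[X\mid\mathcal F_\infty]$ a.s. [20]. The atoms of a finite random measure can be enumerated measurably [21].

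### A. A tangency lemma

Let $\mathcal F_k\uparrow\mathcal F_\infty$ be $\sigma$-fields of the kinds appearing in Lemma 1. Let $\zeta\in\mathbf R^\nu$ be $\mathcal F_\infty$-measurable. For $i\in\mathcal S$, let $\Psi^i:\mathbf R^\nu\to\mathbf R^m$ be a $C^1$ map determined by $\theta^i$, with Jacobian matrix $J^i(\cdot)$. Let $e^i$ be the indicator of $\{\Psi^i(\zeta)=0\}$, and define
$$\Gamma^i(y)=\frac{J^i(y)^\top}{1+\|J^i(y)\|^2},\qquad R^i=e^i\,\Gamma^i(\zeta)J^i(\zeta),\qquad \bar R^i=\mathbb E[R^i\mid\mathcal F_\infty].$$
Note that $0\preceq R^i\preceq I$.

*Lemma 3:* Let $B$ be an event such that $\mathbb P(B\cap\{\zeta=y\})=0$ whenever $y$ is $\mathcal F_k$-measurable for some finite $k$. Then, a.s. on $B$, the matrix $\sum_{i\in\mathcal S\setminus\{j\}}\bar R^i$ is singular for some $j\in\mathcal S$.

*Proof:* Replacing $B$ by $\{\mathbb P(B\mid\mathcal F_\infty)>0\}$ preserves the hypothesis, so let $B\in\mathcal F_\infty$. Suppose that the conclusion fails. After shrinking $B$, we have $\mathbb P(B)>0$ and all the sums are nonsingular on $B$.

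*Step 1: Fixing a run.* Let $\lambda$ be the conditional law of $R=(R^i)_{i\in\mathcal S}$ given $\mathcal F_\infty$. It is a product law on a compact set. Let $e^i_k$ be the indicator of $\{\mathbb E[e^i\mid\theta^i,\mathcal F_k]>1/2\}$. Since $e^i$ is determined by $\theta^i$ and $\mathcal F_\infty$, we have $e^i_k\to e^i$ a.s. Put
$$R^i(y)=e^i\,\Gamma^i(y)\int_0^1J^i\big(\zeta+s(y-\zeta)\big)\,ds,$$
$$\Delta_\eta=\min\Big\{1,\ \max_i\sup_{\|y-\zeta\|\le\eta}\|R^i(y)-R^i\|\Big\}.$$
By continuity, $\Delta_\eta\to0$ as $\eta\to0$.

Fix a typical sample point in $B$. Let $\mathbb P_k$ be the conditional law given $\mathcal F_k$ at this point, and let $\zeta_0,\lambda_0,\bar R^i_0$ be the values of $\zeta,\lambda,\bar R^i$ there. The two facts above give the following properties.

- (a) Under $\mathbb P_k$, the types are independent, $e^i_k$ is a function of $\theta^i$, and $R$ has conditional law $\lambda$ given $\mathcal F_\infty$.
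- (b) $\mathbb P_k(B)\to1$, and $\mathbb P_k(B\cap\{\zeta=y\})=0$ for every $y\in\mathbf R^\nu$.
- (c) $(\zeta,\lambda)\to(\zeta_0,\lambda_0)$ in $\mathbb P_k$-probability, where laws carry the weak topology.
- (d) $\mathbb P_k(e^i_k=e^i)\to1$, and $\lim_{\eta\to0}\limsup_k\mathbb E_k\Delta_\eta=0$.

For each unit vector $u$, nonsingularity implies that $\bar R_0^iu\neq0$ for at least two indices. Since $\lambda_0$ is a product law, it gives positive probability to the event that two of the vectors $R^iu$ are nonzero. The probability of an open set is lower semicontinuous in the law, and the unit sphere is compact. Hence there is $\delta\in(0,1)$ such that
$$\lambda\big(\|R^iu\|>3\delta\text{ for at least two }i\big)>\delta\tag{6}$$
for all unit vectors $u$ and all $\lambda$ in a neighborhood of $\lambda_0$.

*Step 2: Rescaling.* Put $\gamma=\delta/(2N^2)$. Let $r_k/2$ be the infimum of the radii of closed balls that contain $\zeta$ with $\mathbb P_k$-probability at least $1-\gamma$. By (c), $r_k\to0$.

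Any two such balls intersect. So $r_k=0$ would give an atom of mass at least $1-\gamma$, which (b) excludes for large $k$. Choose a ball of radius $r_k$ and mass at least $1-\gamma$, with center $y_k$. Then $y_k\to\zeta_0$. Define
$$v_k=\frac{y_k-\zeta}{r_k},\qquad U^i_k=\frac{e^i_k\,\Gamma^i(y_k)\Psi^i(y_k)}{r_k}.$$
We have $\mathbb P_k(\|v_k\|>1)\le\gamma$. Moreover, every ball of radius $1/4$ contains $v_k$ with probability less than $1-\gamma$.

By (a), the vectors $U_k^i$, $i\in\mathcal S$, are independent under $\mathbb P_k$. When $e_k^i=e^i$, the fundamental theorem of calculus gives $U^i_k=R^i(y_k)v_k$. Thus (c) and (d) imply
$$\mathbb P_k\big(\|U^i_k-R^iv_k\|\le\eta\|v_k\|\big)\to1\qquad\text{for every }\eta>0.\tag{7}$$

*Step 3: Tightness.* Let $\tau(a)=\limsup_k\mathbb P_k(\|v_k\|>a)$. The vector $v_k$ is $\mathcal F_\infty$-measurable. By (6) and (7), the probability that two of the $U^i_k$ have norm greater than $2a$ is therefore at least
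$$\delta\,\mathbb P_k(\|v_k\|>a/\delta)-o(1).$$
On the other hand, (7) gives $\mathbb P_k(\|U_k^i\|>2a)\le\mathbb P_k(\|v_k\|>a)+o(1)$. Independence now yields
$$\delta\,\tau(a/\delta)\le N^2\tau(a)^2 .$$
Since $\tau(1)\le\gamma$, induction gives $(N^2/\delta)\,\tau(\delta^{-l})\le2^{-2^l}$ for $l\ge0$. So a subsequence of $v_k$ converges in law to a vector $v$ with finite covariance matrix $\Sigma$. By the statement about balls of radius $1/4$, $v$ is not constant. Hence $\Sigma\ne0$.

*Step 4: The contradiction.* By (a) and (c), $(R,v_k)$ converges in law along the subsequence to $(R_*,v)$, where $R_*$ has law $\lambda_0$ and is independent of $v$. By (7), $(U_k^i)_i$ converges in law to $(R_*^iv)_i$. These limits are independent, so for $i\neq j$,
$$0=\operatorname{Cov}(R_*^iv,R_*^jv)=\bar R^i_0\,\Sigma\,\bar R^j_0 .$$
Summing over $i\ne j$ and using nonsingularity gives $\Sigma\bar R_0^j=0$ for every $j$. Summing over all but one $j$ then gives $\Sigma=0$, a contradiction. ∎

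### B. Proof of Theorem 2

On $E_{\mathcal S}$, the subspace $V$ can be written as $\{p:p_{I^c}=Gp_I\}$ for a set $I$ of $|\mathcal S|-1$ coordinates and a matrix $G$. Fix $I$, and let $E$ be the part of $E_{\mathcal S}$ on which $I$ is the first such set in lexicographic order. It suffices to treat $E$. Define $z=(\hat x,G)$ on $E$, and
$$\Psi^i(x,G)=[\nabla f^i(x)]_{I^c}-G\,[\nabla f^i(x)]_I .$$
Then $\Psi^i(z)=0$ on $E$ for $i\in\mathcal S$. Events of the form $\{z=y\}$ are understood as subsets of $E$.

For each $t\in\{0,1,\dots,\infty\}$, choose countably many functions $\zeta_{t,l}$ of $M_t$ so that $E_t=\bigcup_l\{z=\zeta_{t,l}\}$ has the largest possible probability. Then $\{z=y\}\subset E_t$ a.s. for every function $y$ of $M_t$. The event $E_0$ is null, because $c^i$ has a density and $m\ge1$.

*Proof of (i).* We show that $E'=E\setminus E_\infty$ is null. Given $M$, draw two profiles of types $\theta,\tilde\theta$ independently from the posterior. By $N$ applications of the Cauchy–Schwarz inequality, all $2^N$ mixtures of their entries lie in $E'$ with probability at least $\mathbb P(E'\mid M)^{2^N}$.

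These mixtures a.s. have the same transcript, and hence the same $\hat x$. Changing one type while remaining in $E_{\mathcal S}$ does not change $V$, since the other gradients span it. So $z(\theta)=z(\tilde\theta)$ whenever all the mixtures lie in $E'$.

Thus, when $\mathbb P(E'\mid M)>0$, the posterior law of $z$ restricted to $E'$ has an atom $y(M)$. If $\mathbb P(E')>0$, this contradicts the maximality of $E_\infty$. The $\zeta_{\infty,l}$ therefore supply the required list. If $\mathbb P(E_{\mathcal S})=1$, the same argument gives $V(\theta)=V(\tilde\theta)$ a.s., so $M$ determines $V$.

*Proof of (ii).* Up to a null set, $E$ is covered by the countably many events
$$B_{t,l}=\{z=\zeta_{t,l}\}\setminus\bigcup_{s<t}E_s,\qquad 1\le t\le\infty .$$
On $E$, membership in these events is determined by $(M,V)$. Fix one of them, and put $\zeta=\zeta_{t,l}$.

If $t=\infty$, let $\mathcal F_k=\sigma(M_k)$. If $t<\infty$, let $\mathcal F_k$ be generated by $M_{t-1}$ and the first $k$ bits of $m_t$. In the latter case, an $\mathcal F_k$-measurable vector always equals one of $2^k$ functions of $M_{t-1}$. In both cases $\mathcal F_\infty=\sigma(M_t)$, and $B_{t,l}$ satisfies the hypothesis of Lemma 3.

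We can therefore select an index $j$ and a vector $v=(w,T_0)$ in the kernel of $\sum_{i\neq j}\bar R^i$, as functions of $M_t$, with $v\ne0$ a.s. on $B_{t,l}$. For $i\neq j$ we have $\mathbb E[v^\top R^iv\mid M_t]=0$, so $v^\top R^iv=0$ a.s. Since $e^i=1$ on $B_{t,l}$, it follows that $J^i(z)v=0$ there. Explicitly,
$$[A^iw]_{I^c}-G\,[A^iw]_I-T_0\,p^i_I=0 .$$
Define $T$ by $(Tp)_I=0$ and $(Tp)_{I^c}=T_0p_I$. The last equation is then (2).

Finally, the vectors $p_I^i$, $i\in\mathcal S\setminus\{j\}$, form a basis of $\mathbf R^{|\mathcal S|-1}$. So $w=0$ would force $T_0=0$, contrary to $v\neq0$. ∎

Corollary 2 follows because every Pareto optimal point is a compromise of some group, and a compromise of a single agent is its minimizer.

### C. Proof of Theorem 3

For a tuple in $O$, the linear map $\rho\mapsto(\sum_i\rho^ip^i,\sum_i\rho^i)$ is onto $\mathbf R^{n+1}$, because its image contains $(0,1)$ and every $(p^i,1)$. For nearby tuples, $(0,1)$ therefore has a nearby preimage. Hence $O$ is open.

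By Lemma 2, the first $N-1\ge n$ gradients at $x_\pi$ have a joint density, so they span $\mathbf R^n$ a.s. The tuple of gradients at $x_\pi$ thus belongs to $O$. Along a subsequence with $y_k\to x_\pi$, the rounding cells shrink to this tuple, so the protocol stops.

The gradients at the outcome belong to $O$, which gives the weights $\rho$. If $N=n+1$, these weights give the only linear relation among the gradients, so the outcome is a compromise of $\mathcal A$.

The transcript a.s. takes one of countably many values. The posterior is therefore the prior conditioned on an event of positive probability. ∎

## VI. Examples

First let $n=1$, $N=2$ and $\pi=(1/2,1/2)$. For possible curvatures $a,\tilde a$ of agent 1 and $b,\tilde b$ of agent 2, identity (1) becomes
$$(a+b)(\tilde a+\tilde b)=(\tilde a+b)(a+\tilde b),$$
that is, $(a-\tilde a)(b-\tilde b)=0$. Two agents with scalar quadratic costs cannot minimize their sum exactly unless one of them discloses both of its coefficients.

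Next take $N=n=5$, the sizes used in the example of [1], but with quadratic objectives. There are 100 private coefficients. With prescribed weights, every exact protocol confines them to a set of dimension at most 15. With free weights, a compromise of all five agents discloses a Hessian equation for four of them. If a sixth agent joins, Protocol 1 reaches an exact compromise with finitely many bits.

Finally let $N=n=2$, with quadratic objectives whose coefficients have positive densities. Agent 1 announces the line $\{\partial f^1/\partial x_2=0\}$. Agent 2 announces the point on that line where $\partial f^2/\partial x_2=0$. Both gradients at this point are horizontal. With positive probability they are opposite in direction, and the point is a compromise.

Let $V$ be the horizontal axis and $w$ the direction of the line. The messages disclose precisely that $p^1,p^2\in V$ and $A^1w\in V$. So the number of equations in Theorem 2 is attained for $N=n=2$.

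## VII. Conclusions

Under Assumptions 1 and 2, exact optimization with prescribed weights discloses to an observer of all messages every gradient at the optimum and all but $n(n+1)/2$ dimensions of the Hessians there. Accepting any Pareto optimum avoids exact disclosure when $N>n$. When $N\le n$, second-order disclosure is avoided only at an agent's own minimizer.

The results are information-theoretic and concern the full transcript of an exact protocol. They do not exclude protection through shared secret keys, unobserved links, computational hardness or stopping at finite accuracy. Three questions remain open: the rate of disclosure at finite accuracy, the optimal number of agents in Theorem 1(iii) for $n>1$, and the optimal number of equations in Theorem 2 for $n>2$.
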